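# Contact Times and Jumps of the Hamiltonian in Long Horizon Problems with Boundary Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation in a smooth bounded domain, with a Robin boundary control of minimal $L^2$ norm, and we let the horizon tend to infinity. A unilateral state constraint, inactive at the initial time, is imposed at one interior point, at distance $d$ from the boundary. We assume that the obstacle can be followed for all times with a uniformly positive analytic multiplier, and that the point satisfies a geometric condition which holds almost everywhere. We prove that, for large times, the constraint is active only along a sequence $t_n=\frac{d^2}{4\pi m}\log n+\tau+o(1)$, where $m$ is an odd integer. After $t_n$, the largest distance to the obstacle is $\exp(-4\pi\sqrt{mn}\,(1+o(1)))$. The Hamiltonian is eventually a step function, and we obtain the size of its jumps along a set of indices of density one.

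**Keywords.** Boundary controls, heat equation, state constraints of infinite order, Hamiltonian, touch points, turnpike.

## 1 Introduction

Take a smooth bounded domain $\Omega\subset\mathbb R^N$ $(N\ge2)$ with boundary $\Gamma$, a point $x_0\in\Omega$ and a number $\beta>0$. The state equation and the state constraint are
$$\frac{\partial y}{\partial t}-\Delta y=0\ \text{ in }\Omega\times]0,T[,\qquad \frac{\partial y}{\partial n}+\beta y=v\ \text{ on }\Gamma\times]0,T[,\qquad y(0)=y_0,\tag{1}$$
$$y(x_0,t)\le b(t)\quad\text{for every }t\in[0,T].\tag{2}$$
The control problem is
$$(\mathcal P_T)\qquad\inf\Big\{\frac12\int_0^T\!\!\int_\Gamma v^2\ \Big|\ (y,v)\text{ satisfies (1), (2)}\Big\}.$$

For a large class of state constrained boundary control problems, Raymond and Zidani [12] introduced a Hamiltonian functional. With $p$ the adjoint state, it reads here
$$\mathcal H(t)=\frac12\int_\Gamma v^2-\int_\Gamma p(\beta y-v)-\int_\Omega\nabla y\cdot\nabla p .$$
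Their optimality condition becomes $d\mathcal H=-b'\lambda$, where the measure $\lambda$ is the multiplier of (2). They observe that this measure may have atoms. We ask *when the jumps of $\mathcal H$ occur, and how large they are*.

We answer this question for large times, in the limit $T\to\infty$, under assumptions (A1)–(A4) below. These say essentially that some extremal follows the obstacle for all times with a positive analytic multiplier. The contact times then obey a logarithmic law. Its leading coefficient involves the domain and the data only through $d=\operatorname{dist}(x_0,\Gamma)$ and one odd integer.

For ordinary differential equations, Robbins [13] showed that a boundary arc of a third order constraint may be reached through infinitely many touch points, which accumulate geometrically. See [5, 16] for the theory of chattering and [9] for recent work. The constraint (2) is of infinite order. Betts, Campbell and Engelsone [1] studied a semidiscretized heat equation whose computed solutions seem to follow such a constraint, whereas the theory predicts touch points. For the heat equation itself, Christof [3] constructed a bang-bang control which chatters at the terminal time. The Gevrey regularity of remote outputs is studied in [4, 10], and exponential turnpike estimates without state constraints are proved in [11]. We know of no published asymptotic law for the contact times of a parabolic problem.

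In Section 3 the optimality system is reduced to an obstacle problem in time, for an operator whose symbol grows like $e^{d\sqrt{2|\omega|}}$. The main tool is a comparison principle proved in Section 4. Where the distance to the obstacle is $e^{-\ell}$, the multiplier oscillates at frequency $\ell^2/2d^2$. The growth of $\ell$ creates a phase shift $d^2\ell'/2\ell$ between the state and the multiplier. The complementarity condition and its derivative, which is the Hamiltonian equation, force this shift to be an odd multiple of $\pi$. A final boundary arc is excluded in Section 5, and the main theorem is proved in Section 6.

## 2 Assumptions. Main results

The letters $C$ and $\gamma$ denote large and small positive constants, and $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$. Let $e(t,\cdot)$ be the solution of (1) with $v=0$ and $y_0=\delta_{x_0}$. Set $k(t)=e(t,\cdot)|_\Gamma$ for $t>0$ and $k(t)=0$ for $t\le0$.

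We use the following standard facts. The map $k:\mathbb R\to L^2(\Gamma)$ is smooth, and it is positive for $t>0$. It extends holomorphically to $\operatorname{Re}t>0$, with $\|k(t)\|\le C_\delta e^{-\gamma\operatorname{Re}t}$ for $\operatorname{Re}t\ge\delta$. Moreover
$$y(x_0,t)=y^\circ(t)+\int_0^t(k(t-t'),v(t'))_{L^2(\Gamma)}\,dt',$$
where the free response $y^\circ$ is continuous on $[0,\infty[$ and has a holomorphic extension with the same bounds. We set
$$K(t)=\int_{\mathbb R}(k(t'),k(t'+t))_{L^2(\Gamma)}\,dt'.$$

### 2.1 Assumptions

(A1) - $\Omega$ is bounded, connected and of class $C^\infty$.

(A2) - The area $A(r)$ of $\{x\in\Gamma\mid|x-x_0|\le d+r\}$ is regularly varying at $0$. That is, for some $\nu\ge0$ and all $\eta>0$, $A(\eta r)/A(r)\to\eta^\nu$ as $r\searrow0$.

(A3) - $b=-K*c$, where $c$ is positive and real analytic on $\mathbb R$, and $c$, $1/c$, $c'$ are bounded.

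(A4) - $y_0\in C(\overline\Omega)$ and $y_0(x_0)<b(0)$.

**Remark 2.1.** (A2) holds if the minima of $|x-x_0|$ on $\Gamma$ are nondegenerate. By Sard's theorem, this is true for almost every $x_0$. It also holds at the center of a ball.

**Example 2.1.** (A3) means that an extremal defined on all of $\mathbb R$ follows the obstacle with multiplier $c\,dt$. It is satisfied by every negative constant $b$, and by $b(t)=-1+\epsilon\sin t$ if $|\epsilon|<\hat K(1)/\hat K(0)$.

### 2.2 Statement of the main result

With a measure $\lambda\ge0$ on $[0,\infty[$ we associate
$$p(t)=\int_{]t,\infty[}e(t'-t,\cdot)\,d\lambda(t'),\qquad v=-p|_\Gamma,\qquad f=b-y(x_0,\cdot),\tag{3}$$
where $y$ solves (1).

**Proposition 2.1.** *Under (A1), (A3), (A4), $(\mathcal P_T)$ has a unique solution. It is given by (3) for a measure $\lambda_T\ge0$ on $[0,T]$ carried by $\{f=0\}$. The masses $\lambda_T([t,t+1])$ are bounded independently of $t$ and $T\ge1$. Every vague limit $\lambda$ of a sequence $\lambda_{T_j}$, with $T_j\to\infty$, satisfies*
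$$f\ge0,\qquad f\lambda=0,\qquad\lim_{t\to\infty}f(t)=0,\qquad d\mathcal H=-b'\lambda\ \text{ on }]0,\infty[.\tag{4}$$

**Theorem 2.1.** *Assume (A1)–(A4), and let $\lambda$ be such a limit. There exist $\bar t>0$, $\tau\in\mathbb R$ and an odd integer $m\ge1$ such that the zeros of $f$ in $[\bar t,\infty[$ form an increasing sequence $(t_n)$, and*
$$t_n=\frac{d^2}{4\pi m}\log n+\tau+o(1),\qquad\log\max_{t\ge t_n}f(t)\sim-4\pi\sqrt{mn}.\tag{5}$$
*Moreover*
$$\limsup_{n\to\infty}\,n(t_{n+1}-t_n)=\limsup_{n\to\infty}\frac{n\,\lambda(\{t_n\})}{c(t_n)}=\frac{d^2}{4\pi m},\tag{6}$$
*and both sequences converge to this value along a set of integers of density one.*

With (4), this answers our question.

**Corollary 2.1.** *Under the same assumptions, $\mathcal H$ is constant on each interval $]t_n,t_{n+1}[$. Along a set of integers of density one,*
$$\mathcal H(t_n^+)-\mathcal H(t_n^-)=-\frac{d^2\,b'(t_n)\,c(t_n)}{4\pi m\,n}\,(1+o(1)).$$

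**Remark 2.2.** We do not determine which odd integers occur, and we do not describe the contact set in $[0,\bar t]$.

The change of variables $(x,t)\mapsto(x/d,t/d^2)$ preserves the form of the problem. We therefore suppose from now on that $d=1$.

## 3 An obstacle problem on the time axis

### 3.1 Proof of Proposition 2.1

A large negative constant control satisfies (2) strictly. Hence the strictly convex problem $(\mathcal P_T)$ has a unique solution and a multiplier $\lambda_T$.

Let $v_c,f_c$ correspond by (3) to the measure $c1_{[0,T]}dt$. By (A3), $|f_c(t)|\le C(e^{-\gamma t}+e^{-\gamma(T-t)})$ on $[0,T]$. By (A4), $f_c\ge\delta$ on $[0,\delta]$ for some $\delta>0$ independent of $T$. Fubini's theorem gives $\int(f-f_c)\,d(\lambda_T-c\,dt)=\|v-v_c\|^2$, the norm being that of $L^2(\Gamma\times]0,T[)$. Thus
$$\|v-v_c\|^2+\int_0^Tcf\,dt+\int f_c\,d\lambda_T=\int_0^Tcf_c\,dt\le C.$$
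Since $k>0$, for $t\ge\delta$ we have
$$\lambda_T([t,t+1])\le C\int_{t-\delta}^{t-\delta/2}\!\int_\Gamma|v|\le C(1+\|v-v_c\|).$$
It follows that $\|v-v_c\|^2+\int cf+\delta\lambda_T([0,\delta])\le C(1+\|v-v_c\|)$. All these quantities are therefore bounded.

Along a vaguely convergent sequence, the functions $f$ converge locally uniformly. The limit is nonnegative, integrable, uniformly continuous, and zero on the support of $\lambda$. This gives the first three assertions of (4).

Finally, $\mathcal H=\frac12\int_\Gamma v^2+\int_\Omega p\,y_t$. The function $y_t$ solves the heat equation with boundary datum $v_t$, so Green's formula gives
$$d\int_\Omega p\,y_t=\Big(\int_\Gamma pv_t\Big)dt-y_t(x_0,\cdot)\lambda.$$
We conclude because $p=-v$ on $\Gamma$ and $f'=0$ on the support of $\lambda$. □

### 3.2 The symbol of $K$

The following use of layer potentials is familiar in the enclosure method; see [8].

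**Lemma 3.1.** *$\hat K$ is even, positive on $\mathbb R$, and holomorphic outside two imaginary half-lines $\pm i[\gamma,\infty[$. There exist $\epsilon_0\in]0,1[$ and a positive function $a_0$, regularly varying at infinity with some index $\kappa$, such that*
$$\hat K(\omega)=a_0(|\omega|)\,e^{i\kappa\arg\omega}\,e^{-\sqrt{2\omega}}\,(1+o(1))\tag{7}$$
*as $\omega\to\infty$ in $\mathcal S=\{|\arg\omega|\le\frac\pi2-|\omega|^{-\epsilon_0}\}$.*

*Proof.* Let $U_z$ be the Robin Green function of $z^2-\Delta$ with pole $x_0$. Then $\hat K(\omega)=\int_\Gamma U_{z_+}U_{z_-}$, with $z_\pm=\sqrt{\pm i\omega}$, which gives the holomorphy. For real $\omega$ this is $\int_\Gamma|U_{z_+}|^2$. It cannot vanish, since $U_{z_+}$ would then have zero Cauchy data on $\Gamma$.

Let $E_z$ be the fundamental solution with pole $x_0$, and let $\delta=\operatorname{Re}z/|z|$. Green's formula gives $U_z=2E_z+\mathcal T_zU_z$ on $\Gamma$, where $\mathcal T_z$ is a combination of the single and double layer operators. Between points at distance $r$, its kernel is bounded by
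$$Cr^{2-N}(1+|\log|zr||)(1+|z|r)^Ne^{-r\operatorname{Re}z}.$$
By Schur's test, its norm in $L^2(\Gamma)$ is at most $C|z|^{-1}\delta^{-N-2}$.

With $r=|x-x_0|$, we have $E_z=c_Nz^{(N-3)/2}r^{(1-N)/2}e^{-zr}(1+O(1/|z|))$ on $\Gamma$. Set $I(z)=\int_\Gamma r^{1-N}e^{-z(r-1)}$. Integration by parts, (A2), Potter's bounds [2, Theorem 1.5.6] and dominated convergence give
$$I(z)\sim c_\nu A(1/|z|)(z/|z|)^{-\nu}\quad\text{for }|\arg z|\le\pi/4,\qquad c_\nu>0.$$
Since $z_+z_-=\omega$ and $z_++z_-=\sqrt{2\omega}$, we obtain
$$\hat K(\omega)=4c_N^2\,\omega^{\frac{N-3}2}e^{-\sqrt{2\omega}}\Big[I(\sqrt{2\omega})+O\Big(|\omega|^{-\frac12}\delta^{-N-2}\sqrt{I(2\operatorname{Re}z_+)I(2\operatorname{Re}z_-)}\Big)\Big].$$
Here $\delta$ is the smaller of the two ratios, so $\delta\ge\gamma|\omega|^{-\epsilon_0}$. Potter's bounds give $I(2\operatorname{Re}z_\pm)\le C\delta^{-\nu-1}A(|\omega|^{-1/2})$. Hence (7) holds for small $\epsilon_0$. □

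### 3.3 The inverse operator

Set $P=1/\hat K$, and use the same letter for the Fourier multiplier. Choose a contour $\mathcal C\subset\{\operatorname{Im}\omega\ge\gamma\}$ which follows the upper edges of $\pm\mathcal S$ for large $|\omega|$, and such that $P$ is holomorphic between $\mathcal C$ and its conjugate $\overline{\mathcal C}$. On $\mathcal C$ we have $|P|\le e^{(1+o(1))\sqrt{|\omega|}}$ and $\operatorname{Im}\omega\sim|\omega|$. Thus
$$\Pi(t)=\frac1{2\pi}\int_{\mathcal C}P(\omega)e^{i\omega|t|}d\omega$$
is analytic for $t\ne0$, and
$$|\Pi^{(j)}(t)|\le C_j\,e^{0.26/|t|-\gamma|t|}.\tag{8}$$

If $\varphi$ is a test function of Gevrey order $3/2$, then $P\varphi$ is smooth. A shift of contour shows that it equals $\Pi*\varphi$ outside the support of $\varphi$. So $Pu$ is defined by duality for every bounded $u$, and it equals $\Pi*u$ outside the support of $u$. Also $P(K*\mu)=\mu$ for every measure $\mu$ with bounded mass on unit intervals.

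If $u$ is holomorphic in a disc centered at a real point, then $Pu$ is analytic near that point. To see this, we may suppose $u$ real and truncated to a smaller diameter. Then $Pu$ is the boundary value of $2\operatorname{Re}\int\Pi_+(\zeta-t)u(t)\,dt$, where
$$\Pi_+(\zeta)=\frac1{2\pi}\int_0^\infty P(\omega)e^{i\omega\zeta}d\omega,\qquad\operatorname{Im}\zeta>0.$$
By rotation of the unbounded part of the path, $\Pi_+$ extends to $\mathbb C\setminus(-i[0,\infty[)$. It remains to push the path in $t$ into the lower half-disc. The resulting bound is proportional to the supremum of $u$ on the disc.

Let $\mathcal G$ be the set of real functions with compact support such that $|\hat u(\omega)|\le C(1+|\omega|)^Ce^{-\sqrt{2|\omega|}}$. A family is *bounded* in $\mathcal G$ if $C$ and the diameters of the supports are bounded. For such a family,
$$\|u^{(j)}\|_\infty\le C(1+j)^C\,2^j(j!)^2.\tag{9}$$

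**Lemma 3.2.** *Let $s>0$, and let $f_s=\chi_sf$, where $\chi_s\ge0$ is a Gevrey cutoff of order $3/2$, supported in $]0,\infty[$ and equal to $1$ near $s$. Then $f_s\in\mathcal G$, and*
$$\lambda=c_s+Pf_s\quad\text{near }s,\tag{10}$$
*where $c_s$ is analytic. If the $\chi_s$ are translates of one function and $s\to\infty$, then $(f_s)$ is bounded in $\mathcal G$, and $c_s-c\to0$ in $C^1$ on a neighborhood of $s$ of fixed size.*

*Proof.* Formula (3) defines $v$ on all of $\mathbb R$. For $t>0$ we have $f=K*(\lambda-c)-B$, where
$$B(t)=y^\circ(t)-\int_{-\infty}^0(k(t-t'),v(t'))\,dt'$$
is holomorphic for $\operatorname{Re}t>0$ and decays exponentially. Extend $f$ to $\mathbb R$ by this formula, with $B=0$ for $t\le0$.

Split $\lambda-c$ into a part near $\operatorname{supp}\chi_s$ and a remote part. The first contributes a function whose Fourier transform is $O(\hat K)$. The second contributes a function which is holomorphic and bounded near $\operatorname{supp}\chi_s$. Since $|\hat\chi_s|\le Ce^{-\gamma|\omega|^{2/3}}$, we obtain $f_s\in\mathcal G$, with uniform bounds. Now (10) holds with $c_s=c+PB+P((1-\chi_s)f)$. The assertions on $c_s$ follow from the properties of $P$ and from $f(t)\to0$. □

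## 4 Comparison with barriers

In this section $f$ is a general element of $\mathcal G$. We consider sequences of data $(f,t_0,\ell,R)$, with $f$ bounded in $\mathcal G$, $R\to\infty$ and $R\le\ell^{1/100}$. The index is omitted, and $o(\cdot)$ refers to the limit along the sequence.

We use the variable $x=\ell(t-t_0)$. The hat now refers to the representation $u(x)=\int\hat u(\xi)e^{i\ell\xi x}d\xi$, so that $\omega=\ell^2\xi$.

### 4.1 Localization

**Lemma 4.1.** *Suppose that $|f|\le e^{-\ell+o(\ell)}$ for $|x|\le22R$. There is a cutoff $0\le\chi\le1$, equal to $1$ for $|x|\le20R$ and to $0$ for $|x|\ge22R$, such that $F=\chi f$ and $M=-PF$ satisfy*
$$|\hat F(\xi)|\le(1+|\xi|)^Ce^{-\ell\max(1,\sqrt{2|\xi|})+o(\ell)},\qquad|\hat M(\xi)|\le(1+|\xi|)^Ce^{-\ell(1-\sqrt{2|\xi|})_++o(\ell)}.\tag{11}$$
*Moreover, if $\ell|t-t_0|\le8R$ and $\ell|t'-t_0|\ge20R$, then*
$$|\Pi^{(j)}(t-t')f(t')|\le C|f(t')|^{1/10},\qquad j=0,1.\tag{12}$$

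*Proof.* We use a cutoff of Ehrenpreis type (see [7, Chapter 1]). Fix a probability density $\varphi$ on $[-1,1]$, of Gevrey order $3/2$ on $\mathbb R$. Let $\chi$ be the convolution of $1_{[-21R,21R]}$ with $\lceil\ell\rceil$ copies of $\varphi$, each rescaled by the factor $R/\lceil\ell\rceil$. Then
$$|\hat\chi(\xi)|\le C\ell R\min\big(1,Ce^{-\sqrt{R|\xi|}}\big)^\ell,\qquad\int|\hat\chi|(1+|\xi|)^Ce^{\ell\sqrt{2|\xi|}}d\xi\le e^{o(\ell)}.$$
Now (11) follows from $\hat F=\hat\chi*\hat f$, the bound on $\|F\|_{L^1}$, and (7).

By (11), the $x$-derivatives satisfy $|F^{(j)}(0)|\le e^{-\ell/2}\ell^j$ for $j\le\ell/20$. Let $r=|t'-t_0|\le\frac12$, and apply Taylor's formula at $t_0$ with remainder of order $j=\lfloor1/2r\rfloor$. The polynomial part is at most $je^{-\ell/2}(C\ell^2r^2)^{1/2r}\le e^{-\ell/4}$. By (9), the remainder is at most $Cj^Ce^{-j}$. Hence $|f(t')|\le Ce^{-0.49/r}$, which is also true for $r>\frac12$. Since $|t-t'|\ge0.6\,r$ and $0.26/0.6<0.9\times0.49$, (12) follows from (8). □

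If $\lambda=c+Pf$ near $t_0$, we thus have, for $|x|\le8R$,
$$M=c_*-\lambda,\qquad c_*=c+\Pi*((1-\chi)f).\tag{13}$$
The last term is $O(\|f\|_\infty^{1/10})$ in $C^1$.

### 4.2 The comparison principle

Let $\mathcal O=2\pi(2\mathbb Z+1)$. Suppose that $\varepsilon\to0$, $\varepsilon\ge1/\ell$ and $R=\varepsilon^{-1/100}$. Let $\Xi(x)$ be either $1$ or $1/\cosh(x/4)$. We make three hypotheses.

(H1) - $W$ is a positive function of $t$ with $W(t_0)=\ell$, and $|(\log W)^{(j)}|\le(\varepsilon\ell)^j$ for $j=1,2,3$ and $|x|\le22R$.

(H2) - $0\le\Xi fe^W\le C$ for $|x|\le22R$, and $\Xi fe^W\ge\gamma$ at some point $x_1$ with $|x_1|\le R^{3/4}$.

These two allow us to apply Lemma 4.1.

(H3) - For $|x|\le8R$, $M=c_*-\lambda$, where $\lambda\ge0$ is a measure, $f\lambda=0$, $c_*\ge\ell^{-C}$ and $|dc_*/dx|\le c_*$.

**Proposition 4.1.** *Set $\alpha=(\log W)'(t_0)$ and $\alpha'=(\log W)''(t_0)$. No sequence satisfies (H1)–(H3) together with one of the following conditions.*

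*(a) $\Xi=1$, $\varepsilon\ge\ell^{-3/7}$ and $\alpha'\ge(\varepsilon\ell)^2/4$.*

*(b) $\Xi=1$, $\varepsilon\le\ell^{-2/5}$, $|\alpha'|\le1$ and $|\tan(\alpha/4)|\le R^{1/8}$.*

*(c) $\Xi=1/\cosh(x/4)$, $\varepsilon\le\ell^{-2/5}$, $\alpha'=0$, $\alpha\in\mathcal O$, and $f\le e^{-(1+\eta)\ell}$ for $|x|\le\eta$, with $\eta>0$ fixed.*

*Proof.* Let $w(x)=1+w_1x+\frac12w_2x^2$ be the Taylor polynomial of $W/\ell$. Then $w_1=\alpha/\ell$, $w_2-w_1^2=\alpha'/\ell^2$, and $W/\ell=w+O(\varepsilon^{2.9})$ for $|x|\le22R$. Put $\mathcal E=\ell\varepsilon^{2.9}+\log\ell$. In case (a), $\mathcal E=o(\ell\varepsilon^2)$. In the other cases, $\ell\varepsilon^{2.9}\le R^{-40}$ and $R\ge\ell^{1/250}$.

Let $\sigma=0$ in case (a), $\sigma=\tan(\alpha/4)$ in case (b), and $\sigma(z)=20\tanh(z/4)$ in case (c). We estimate in two ways the number
$$\mathcal J=\Big\langle M,\ \psi F+\frac2\ell(\sigma\psi F)'\Big\rangle,\qquad\psi(z)=\Xi(z)\exp\Big(\ell w(z)-\frac{z^2}{R^{3/2}}-\ell e^{-R}\cosh z\Big).$$
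For $z=x+iy$ with $|y|\le1$, we have $|\psi|\le e^{\ell+o(\ell)}$. If also $|x|\ge2R$, then $|\psi|\le e^{-\ell|x|}$, so this region contributes $O(e^{-\ell})$ to all the pairings below.

*Step 1. Lower bound.* On $|x-x_1|\le1/\ell$, (9) shows that $F$ differs from its Taylor polynomial of degree $\lceil\ell\rceil$ by at most $(C/\ell)^\ell$. The supremum of a polynomial of degree $j$ on an interval is at most $Cj^2$ times the mean of its modulus. So the integral of $F$ over this interval is at least $\ell^{-C}F(x_1)$. Since $F=F'=0$ on the support of $\lambda$, (H2) and (H3) give
$$\mathcal J\ge\int_{|x|\le2R}\Big(c_*-\frac{2\sigma}\ell c_*'\Big)\psi F\,dx-O(e^{-\ell})\ge e^{-C\mathcal E}.\tag{14}$$

*Step 2. The positive frequencies of $M$.* For $y>0$, let $G(z)=\int_0^\infty\hat M(\xi)e^{i\ell\xi z}d\xi$. We write $u^*(z)=\overline{u(\bar z)}$, so that $M=G+G^*$ on $\mathbb R$ in the sense of boundary values. By (11),
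$$|G|\le y^{-C}e^{o(\ell)}\ \ (y\le2),\qquad|G|\le1\ \ (y=2),\qquad|G|+|G'|\le e^{-\ell/4+o(\ell)}\ \ (y=\tfrac12).\tag{15}$$

For $|x|<8R$, $M$ differs from $-Pf$ by a bounded function, by (12). Truncate $M$ smoothly between $|x|=7.5R$ and $|x|=8R$, and let $G_0$ be the corresponding transform. Then $|G_0|\le\ell^Cy^{-C}$, and $G-G_0$ extends by reflection across $[-7R,7R]$.

Apply the two-constants theorem to $(z^2-49R^2)^j(G-G_0)$, with $j$ a large fixed integer, in the rectangle $|x|\le7R$, $|y|\le2$. This function is at most $\ell^C$ on the horizontal sides and $e^{o(\ell)}$ on the vertical sides. Seen from $|x|\le6R$, the vertical sides have harmonic measure $O(e^{-\gamma R})=O(\varepsilon^3)$. Thus
$$|G(x+i/\ell)|\le e^{C\mathcal E}\qquad(|x|\le6R).\tag{16}$$

*Step 3. The phase of $G$.* We have $G=-\Pi_\ell*F$, with $\Pi_\ell(z)=\ell^{-1}\Pi_+(z/\ell)$. Let $y$ be close to $1$ and $|x|\le28R$. Rotating the path to $\arg\xi=2\vartheta$ and using (7), we find
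$$|\Pi_\ell(z)|\le\ell^C\exp\frac{\ell\cos^2\vartheta}{2\operatorname{Im}(e^{2i\vartheta}z)}.$$
If $|x|\le y/\sqrt3$, we choose $\vartheta=\arctan(x/y)$, and the exponent is $\ell y/(2(x^2+y^2))$. Otherwise we choose $\vartheta=\frac\pi6\operatorname{sign}x$, and the exponent is at most $3\ell/(8y)$.

Take $|x|\le6R$ and $y=1/w(x)$. The function $s\mapsto-w(x+s)+y/(2(s^2+y^2))$ reaches its maximum on $|s|\le y/\sqrt3$ at a point $s=O(\varepsilon)$. Therefore
$$\log|G(x+i/w(x))|\le\ell\big(-\tfrac12w(x)+\tfrac12w_1^2\big)-\log\Xi(x)+C\mathcal E.\tag{17}$$
Let $\theta$ be a real polynomial with
$$\theta'=\tfrac12w^2+\tfrac16w_2-\tfrac13w_1^2,\qquad\text{and set}\quad g=e^{-i\ell\theta}G.$$
Since $\operatorname{Im}\theta(x+iy)=y\theta'-\frac16y^3\theta'''+O(\varepsilon^4)$, we have
$$\operatorname{Im}\theta(x+i/w(x))=\tfrac12w(x)-\tfrac12w_1^2+O(\varepsilon^{2.9}).$$

Now apply the maximum principle to $\log|g|$ in the region $|x|\le6R$, $1/\ell\le y\le1/w(x)$. We use (16) on the bottom, (17) on the top, and $|g|\le e^{C\ell}$ on the sides. In case (c), we first subtract the harmonic function $\frac18\operatorname{Im}(z\sqrt{z^2+4})=\frac14y|x|+O(1)$. We obtain in this region
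$$|g(x+iy)|\le e^{C\mathcal E}\,\Xi(x)^{-y}\qquad(|x|\le5R).\tag{18}$$
In case (c), (17) improves by $-\gamma\ell$ for $|x|\le\eta/2$. Hence, for every fixed $X$,
$$|g(x+i/2)|\le e^{-\gamma_X\ell}\qquad(|x|\le X).\tag{19}$$

*Step 4. Recovering $F$ from $G$.* Fix a small $\delta>0$, and set $J=[1-\delta,1+\delta]$. Define
$$\rho(y)=\frac\ell{2\pi i}\int e^{\ell y\xi}\hat K(\ell^2\xi)\,d\xi,\qquad\xi=\upsilon^2/2,\quad\upsilon\in[1-\tfrac i2,1+\tfrac i2],$$
where $\hat K$ is still the symbol in (7). The phase is $\frac y2(\upsilon-1/y)^2-\frac1{2y}$. Deform the segment into the broken line through $1/y$. Laplace's method shows that $r(y)=e^{\ell/2y}\rho(y)$ satisfies $\ell^{-C}\le r(1)\le\ell^C$ and $|r(y)|\le Cr(1)$ in the disc $|y-1|\le2\delta$. The function $r$ is holomorphic there, and real on $J$.

For $\xi\ge0$, set $q(\xi)=P(\ell^2\xi)\int_J\rho(y)e^{-\ell y\xi}dy$. The identity
$$\frac1{2y}+y\xi-\sqrt{2\xi}=\frac y2\Big(\sqrt{2\xi}-\frac1y\Big)^2\tag{20}$$
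gives $|q|\le\ell^C(1+\xi)^C$. Moreover,
$$\int_J\rho(y)e^{-\ell y\xi}dy=\Big[\frac1{2\pi i}\int\frac{e^{\ell y(\xi'-\xi)}}{\xi'-\xi}\hat K(\ell^2\xi')\,d\xi'\Big]_{y=1-\delta}^{y=1+\delta}.$$
Move each of the two integrals to its own broken line. If $|\xi-\frac12|\le\delta/4$, the pole lies between these lines and contributes $\hat K(\ell^2\xi)$. By (20), we get $q(\xi)=1+O(e^{-\gamma\ell})$ for these $\xi$.

Put
$$F_1(z)=-\int_J\rho(y)G(z+iy)\,dy=\int_0^\infty q\hat Fe^{i\ell\xi z}d\xi.$$
Write $F-F_1-F_1^*=F_0+F_2$, where $F_0$ collects the frequencies $|\xi|\le\frac12-\frac\delta4$. By (11), $F_2$ and its derivatives of any fixed order are $O(e^{-(1+\gamma)\ell})$. So $F_2$ contributes $O(e^{-\gamma\ell})$ to $\mathcal J$.

In the remaining terms, write $M=2\operatorname{Re}G^*$, move the integration to $\operatorname{Im}z=-\frac12$, and integrate by parts. On this line, $|F_0|+|F_1^*|\le e^{\ell(-1+1/4-\delta/8)+o(\ell)}$. In view of (15), only $F_1$ remains:
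$$\mathcal J=2\operatorname{Re}\int_{|x|\le2R}\psi F_1\Big(G^*-\frac{2\sigma}\ell G^{*\prime}\Big)(x-\tfrac i2)\,dx+O(e^{-\gamma\ell}).\tag{21}$$

*Step 5. The phase shift.* From now on $z=x-\frac i2$, with $|x|\le2R$. We have
$$e^{\ell w(z)-i\ell\theta(z)}F_1(z)=-\int_Je^{\ell S(y)}r(y)g(z+iy)\,dy,\tag{22}$$
where
$$S(y)=w(z)+i\theta(z+iy)-i\theta(z)-\frac1{2y}.$$
Since $S'=\frac1{2y^2}-\theta'(z+iy)$, there is a critical point $y_*=(1+O(\varepsilon))/w(z)$. For $y=(1+u)/w(z)$ with $u=O(\varepsilon)$, Taylor's formula gives
$$S=w-y\theta'-\tfrac i2y^2\theta''+\tfrac16y^3\theta'''-\frac1{2y}+O(\varepsilon^3)=-\frac12(u+iw_1)^2-\frac i2\,\frac{w'(z)}{w(z)}+O(\varepsilon^{2.9}).$$
Therefore
$$\ell S(y_*)=-\frac i2\Big(\alpha+\frac{\alpha'z}\ell\Big)+O(\ell\varepsilon^{2.9}).\tag{23}$$
In (22), replace $J$ by the broken line through $y_*$. Since $S''=-y^{-3}+O(\varepsilon)$, on this line $\operatorname{Re}(S(y)-S(y_*))\le-\frac14|y-y_*|^2$.

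In case (a), the real part of (23) is at most $-\ell\varepsilon^2/16+C\mathcal E$. With (18) and Cauchy's estimates, (21) gives $\mathcal J\le e^{-\gamma\ell\varepsilon^2}$. This contradicts (14).

*Step 6. Cases (b) and (c).* Set
$$Q(x)=\Xi(x)e^{-x^2/R^{3/2}},\qquad Y^2=\max_{|x|\le4R}Q(x)|g(x+\tfrac i2)|^2,\qquad Y_1=\max(Y,e^{-R^{1/4}}).$$
For $|x|\le3R$, apply the two-constants theorem in the upper and lower half-discs of radius $\frac14$ centered at $x+\frac i2$. On the diameter, $|g|\le CY_1Q(x)^{-1/2}$. On the arcs, (18) gives the same bound multiplied by $e^{CR}$. Hence, within distance $1/R$ of $x+\frac i2$,
$$|g|+R^{-1}|g'|\le CY_1Q(x)^{-1/2}.\tag{24}$$

The part $|y-y_*|\ge\ell^{-2/5}$ of (22) is $O(e^{-\gamma\ell^{1/5}})$. On the other part, $|y-1|\le\ell^{-1/3}$. There $r(y)=r(1)(1+O(\ell^{-1/3}))$, and by (24)
$$g(z+iy)=g(x+\tfrac i2)+O\big(\ell^{-1/3}RY_1Q(x)^{-1/2}\big).$$
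Moreover,
$$e^{i\ell\theta}\Big(G^*-\frac{2\sigma}\ell G^{*\prime}\Big)=(1+2i\sigma\theta')g^*-\frac{2\sigma}\ell g^{*\prime},$$
with $2\theta'=1+O(\varepsilon R)$ and $g^*(z)=\overline{g(x+\frac i2)}$. By (18), $Q|g(x+\frac i2)|^2\le\ell^Ce^{-\sqrt R/16}$ for $R/4\le|x|\le4R$, and this is negligible with respect to $Y_1^2$.

Evaluating the Gaussian integral and using (23), we arrive at
$$\mathcal J=-2r(1)\sqrt{\frac{2\pi}\ell}\,\Big[\int_{|x|\le R/2}\big(\operatorname{Re}\Theta(x)+O(R^{-3/8})\big)Q\,|g(x+\tfrac i2)|^2dx+o(Y_1^2/R)\Big],\tag{25}$$
where
$$\Theta(x)=e^{-i\alpha/2}(1+i\sigma(z))\,\Xi(z)/\Xi(x).$$
The term $O(R^{-3/8})$ is the product of $|\Theta|\le CR^{1/8}$ and the relative errors. The largest of these is the phase $O(R^{-1/2})$ of $e^{-z^2/R^{3/2}}$.

If $Y<Y_1$, then (25) is smaller than every power of $1/\ell$, which contradicts (14). So $Y=Y_1$. The maximum defining $Y$ is then reached in $|x|\le R/4$, and (24) gives
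$$\int_{|x|\le R/2}Q\,|g(x+\tfrac i2)|^2dx\ge\gamma Y^2/R.$$
In case (b), $\Theta=1-i\sigma$. In case (c), $\operatorname{Re}\Theta\to20\sin\frac18-\cos\frac18>1$ as $|x|\to\infty$, and bounded intervals are negligible by (19). In both cases $\mathcal J<0$, which contradicts (14). □

## 5 Absence of a final boundary arc

We return to the extremal of Theorem 2.1, and to the usual Fourier transform. We shall use Landau's theorem [15, Chapter II]: the Laplace transform of a positive measure is singular at its abscissa of convergence, if this abscissa is finite.

**Proposition 5.1.** *Under (A1)–(A4), $f$ does not vanish identically on any half-line.*

*Proof.* Suppose that it does, and let $[t_*,\infty[$ be the largest such half-line. By (A4), $t_*>0$. By Lemma 3.2, $\lambda$ has an analytic density on $]t_*,\infty[$, which is positive for large $t$.

Apply Lemma 3.2 at $t_*$, replace $t$ by $t_*-t$, and drop the subscripts. Now $f\in\mathcal G$ is nonnegative and vanishes for $t\le0$. Near $0$ we have $\lambda=c+Pf$, with $c$ analytic. It suffices to prove that $f=0$ near $0$.

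By the Phragmén–Lindelöf principle,
$$|\hat f(\omega)|\le C(1+|\omega|)^C|e^{-2\sqrt{i\omega}}|\qquad(\operatorname{Im}\omega\le0).\tag{26}$$
Inversion on the line $\operatorname{Im}\omega=-t^{-2}$ gives $f(t)=O(e^{-a'/4t})$ for every $a'<4$.

*Step 1. The density is not flat at the junction.* For $t<0$,
$$Pf(t)=\frac1{2\pi}\int_{\overline{\mathcal C}}P\hat fe^{i\omega t}d\omega,$$
and $|P\hat f|\le Ce^{-\sqrt{|\omega|}/2}$ on $\overline{\mathcal C}$. On this contour $|e^{i\omega t}|\le e$ for all small complex $t$ with $|\arg(-t)|\le\frac\pi2-|t|^{\epsilon_0}$. In this star-shaped region, $c+Pf$ is therefore holomorphic, with $j$-th derivative bounded by $C^{j+1}(j!)^2$.

If all its derivatives vanished at $0$, it would be $O(e^{-\gamma/|t|})$ there. Setting $-1/t=V+V^{1-\epsilon_0/2}$, we would obtain a holomorphic function which is $O(e^{-\gamma|V|})$ in a half-plane $\operatorname{Re}V\ge C$. Such a function is zero (Watson's uniqueness theorem), whereas our density is not.

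Set $h_j=(Pf)^{(j)}(0^-)$. We have shown that the formal series $\sum_j(c^{(j)}(0)+h_j)t^j/j!$ has a first nonzero term. Call it $\kappa_0t^n$.

*Step 2. We prove that $\kappa_0>0$ and that $t\log f(t)\to-\infty$ as $t\searrow0$.* Let $a\in[4,\infty]$ be the abscissa of convergence of $\int f(t)e^{Z/4t}dt$. Write $Z=\zeta^2$, with $\frac\pi4<\arg\zeta<\frac{3\pi}4$. For $u=f$ or $u=Pf$, Parseval's formula gives
$$\tilde u(Z):=\langle u,t_+^{-1/2}e^{Z/4t}\rangle=\frac1{2\sqrt\pi}\int_{\mathbb R}\hat u(\omega)\frac{e^{i\zeta\sqrt{-i\omega}}}{\sqrt{-i\omega}}\,d\omega.\tag{27}$$

First take $u=Pf$. For $\omega>0$ the exponential is $e^{\zeta z}$, with $z=\sqrt{i\omega}$. By (7) and (26), the unbounded part of the path can be rotated to $\arg z=\vartheta\in]0,\frac\pi4[$. There, for every $a'<a$,
$$|P\hat f|\le C\exp\big(|z|(\cos\vartheta+\sin\vartheta-\sqrt{a'\cos2\vartheta})\big).$$
Put $r^2=(\cos\vartheta-\sin\vartheta)/(\cos\vartheta+\sin\vartheta)\in]0,1[$. The integral converges near the segments $[0,\varrho(\pm1+i)]$ as soon as $\varrho r+1/r<\sqrt a$. Such an $r$ exists for every $\varrho<a/4$. The part $\omega<0$ is symmetric. Thus $\widetilde{Pf}$ is holomorphic in $\zeta$ near these segments. Expanding the exponential, we find that its odd part near $0$ is $2\pi i\,\phi(\zeta)$, with
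$$\phi(\zeta)=\frac1{2\sqrt\pi}\sum_j\frac{h_j\zeta^{2j+1}}{(2j+1)!}.$$

For a small $\zeta_0>0$ and $t>0$, define
$$h(t)=t^{-3/2}\int_0^{\zeta_0}\phi(\zeta)e^{-\zeta^2/4t}\zeta\,d\zeta,\qquad\text{so that}\quad\tilde h(Z)=2\int_0^{\zeta_0^2}\frac{\phi(\sqrt X)}{X-Z}\,dX.$$
The function $h$ has the asymptotic expansion $\sum h_jt^j/j!$ at $0^+$. Near $Z=0$, the functions $\tilde h$ and $\widetilde{Pf}$ are bounded and have the same jump across the positive axis. Set $\mu=h-Pf$. Then $\tilde\mu$ extends holomorphically across the segment $\{iX\mid|X|<a^2/8\}$.

For small $t>0$, we have $\mu=c+h-\lambda$ and $c+h\sim\kappa_0t^n$. If $\kappa_0<0$, then $-\mu\ge\gamma t^n$ near $0$, and Landau's theorem makes $\tilde\mu$ singular at $0$. Here and below, times bounded away from $0$ contribute only entire functions. So $\kappa_0>0$.

Suppose now that $a<\infty$, and set $b_1=a^2/8-1$. For $u=f$, the integral (27) converges when $|\operatorname{Re}\zeta|-\operatorname{Im}\zeta<2$. For $\operatorname{Re}Z\ge0$, this condition reads $(\operatorname{Re}Z)^2<16+8|\operatorname{Im}Z|$. Hence, for small $\delta$, $\tilde f$ is holomorphic and bounded on
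$$\{0\le\operatorname{Re}Z\le a+2\delta,\ |\operatorname{Im}Z|\ge b_1\}.$$
It decreases rapidly on the imaginary axis, because $f$ is flat at $0$. By the two-constants theorem, it also does so for $0\le\operatorname{Re}Z\le a+\delta$.

Let $\mathcal L$ be the contour with $\operatorname{Re}Z=a-\delta$ for $|\operatorname{Im}Z|\le b_1$ and $\operatorname{Re}Z=a+\delta$ for $|\operatorname{Im}Z|\ge b_1$, completed by two horizontal segments. Laplace inversion in the variable $1/4t$ gives
$$4t^{3/2}f(t)=\frac1{2\pi i}\int_{\mathcal L}\tilde f(Z)e^{-Z/4t}dZ.$$
Consequently, for $\operatorname{Re}X<a-\delta$,
$$\langle\mu,4tfe^{X/4t}\rangle=\frac1{2\pi i}\int_{\mathcal L}\tilde f(Z)\,\tilde\mu(X-Z)\,dZ.$$
For small $\delta$, the right side extends holomorphically to a neighborhood of $[a-2\delta,a+\delta/2]$. Indeed, on the bounded part of $\mathcal L$, $X-Z$ stays near $i[-b_1,b_1]$. On the rest, $\operatorname{Re}(X-Z)\le-\delta/4$, where $\tilde\mu$ grows at most polynomially.

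But near $0$, $f\mu=(c+h)f$ is a positive measure with abscissa $a$. This contradicts Landau's theorem. Thus $a=\infty$, and the claim follows because $f$ is Lipschitz.

*Step 3. We prove that $f(t)\le\exp(-\gamma t^{-7/4})$ near $0^+$.* We first check (H3) whenever Lemma 4.1 applies with $t_0\searrow0$ and $R/\ell=o(t_0)$. In (13), the times $t'\le\sqrt{t_0}$ contribute $O(t_0^j)$ in $C^1$ for every $j$, by (12). The other times contribute a function with bounded derivatives of each order on $[0,2t_0]$, by (8). Its derivatives at $0$ are the $h_j$, up to errors smaller than any power of $t_0$. Hence $c_*\sim\kappa_0t_0^n$ and $dc_*/dt=O(t_0^{n-1})$, which gives (H3).

Choose $\bar s>0$ with $f<1$ on $[0,\bar s]$; we may assume $f\not\equiv0$ there. By Step 2, for $\delta>0$ the function $t(t+\delta)^{3/4}\log(1/f(t))$ has a minimum $a_\delta>0$ on $]0,\bar s]$, at some point $t_0$. Suppose that $a_\delta\to0$ as $\delta\to0$. Then $t_0\to0$. Take
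$$W(t)=a_\delta\,t^{-1}(t+\delta)^{-3/4},\qquad\ell=W(t_0),\qquad\varepsilon=\frac2{\ell t_0}.$$
Step 2 gives $\varepsilon\to0$, and $\ell\le t_0^{-7/4}$ gives $\varepsilon\ge\ell^{-3/7}$. Moreover $\alpha'\ge t_0^{-2}=(\varepsilon\ell)^2/4$. This is case (a) of Proposition 4.1, which is impossible. So $a_\delta\ge\gamma$, and the claim follows.

*Step 4. Conclusion.* Suppose that $f\le e^{-\ell_0}$ on $]-\infty,s]$, with $s$ small and $\ell_0$ large. Choose $\alpha_0\in4\pi\mathbb N$ between $\frac12\ell_0^{3/5}$ and $\ell_0^{3/5}$. Unless $f$ vanishes on this half-line, $e^{\alpha_0t}\log(1/f)$ has a minimum there, at some $t_0>0$. Set $\ell=\log(1/f(t_0))\ge\ell_0$. Then $f\le e^{-W}$ for $t\le s$, where $W=\ell e^{-\alpha_0(t-t_0)}$.

Take $\varepsilon=\ell^{-2/5}$. By Step 3, $R/\ell=o(t_0)$. If $t_0\le s-\ell_0^{-3/5}$, we are in case (b) of Proposition 4.1. Thus $t_0>s-\ell_0^{-3/5}$ whenever $s$ and $1/\ell_0$ are below a fixed threshold. It follows that
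$$f\le e^{-2\ell_0}\quad\text{on }]-\infty,s-3\ell_0^{-3/5}].$$
Iterating, we find that $f=0$ for $t\le s-9\ell_0^{-3/5}$. By Step 3 we may take $\ell_0=\gamma s^{-7/4}$. Then $9\ell_0^{-3/5}=Cs^{21/20}<s$ for small $s$, so $f=0$ near $0$. □

## 6 Proof of Theorem 2.1

For large $t$, set $\Lambda(t)=\log\log(1/f(t))$, with the value $+\infty$ at the zeros of $f$. By (4), $\Lambda(t)\to\infty$. We apply Section 4 to the functions $f_{t_0}$ of Lemma 3.2, with $t_0\to\infty$. By (13), $c_*-c\to0$ in $C^1$, so (H3) holds.

Case (b) of Proposition 4.1, with $\varepsilon=\ell^{-1/2}$ and $W=e^\phi$, gives the following property for large $t_0$.

(T) - Let $\phi$ have first and third derivatives bounded by a fixed constant, with $|\phi''|\le1$. Suppose that $\phi(t_0)=\Lambda(t_0)=\log\ell$, and that $\phi\le\Lambda$ for $|t-t_0|\le22\ell^{1/200-1}$. Then
$$\operatorname{dist}(\phi'(t_0),\mathcal O)\le4\ell^{-1/1600}.$$

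### 6.1 The odd integer

Let $\alpha=\liminf_{t\to\infty}\Lambda(t)/t\ge0$. If $\alpha=\infty$, then $e^{-\alpha_0t}\log(1/f)$ has a minimum on every remote half-line, for every $\alpha_0$. The iteration in Step 4 of Section 5, run forward in time, then shows that $f$ vanishes on a half-line. By Proposition 5.1, $\alpha$ is therefore finite.

Set $D(t)=\Lambda(t)-\alpha t$ and $\phi_0(t)=\sqrt{1+t^2}-1$. For $0<\delta\le1$, define
$$D_\delta(s)=\min_t\,\{D(t)+\delta\phi_0(t-s)\},$$
where $t$ ranges over a fixed remote half-line. Since $\liminf D(t)/t=0$, there are arbitrarily large $s$ with $D_\delta(s)<\delta s/4$. For all sufficiently large such $s$, every minimizer $t(s)$ is at least $s/2$. By (T),
$$\operatorname{dist}\big(\alpha-\delta\phi_0'(t(s)-s),\mathcal O\big)\le4e^{-\Lambda(t(s))/1600}.\tag{28}$$
Letting $s\to\infty$ and then $\delta\to0$, we obtain $\alpha=2\pi m$, with $m\ge1$ odd.

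Now take $\delta=1$. Inequality (28) gives $|\phi_0'(t(s)-s)|\le Ce^{-\gamma s}$. The function $D_1$ is Lipschitz, and $D_1'(s)=-\phi_0'(t(s)-s)$ almost everywhere. Hence the inequality $D_1(s)<s/4$ persists for all large $s$, and $D_1(s)$ has a finite limit, which we write as $\log L$. We conclude that
$$D(s)\ge\log L-o(1),\qquad t(s)-s\to0,\qquad D(t(s))\to\log L.\tag{29}$$
Set $\ell(s)=Le^{2\pi ms}$. In particular, $f(s)\le e^{-(1-o(1))\ell(s)}$.

### 6.2 A lower bound on short intervals

We claim that, for every $\eta>0$ and all large $s$,
$$\max_{|t-s|\le\eta/\ell(s)}f(t)\ge e^{-(1+\eta)\ell(s)}.\tag{30}$$

Let $t'$ minimize $D(t)+\frac14|t-s|$, and write the minimum value as $\log\ell-\alpha s$. By (29), $t'-s\to0$ and $\ell\sim\ell(s)$. The slopes $\alpha\pm\frac14$ are not in $\mathcal O$, so (T) forces $|t'-s|\le C\ell^{1/200-1}$.

Take $t_0=s$, $W=\ell e^{\alpha(t-s)}$ and $\varepsilon=\alpha/\ell$. For $|x|\le22R$,
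$$\log(1/f)\ge We^{-|t-s|/4}=W-\tfrac14|x|+o(1),$$
with equality at $t'$, where $|x|\le R^{3/4}$. Thus (H1)–(H3) hold with $\Xi=1/\cosh(x/4)$. If (30) failed along a sequence, we would be in case (c) of Proposition 4.1, with $\eta/2$ in place of $\eta$. This proves (30).

### 6.3 Counting the contact times

Apply Lemma 4.1 with $t_0=s\to\infty$, $\ell=\ell(s)$ and $R=\ell^{1/100}$. We use the notation of Section 4.

*Step 1. Gaps and masses.* We use the Beurling–Selberg functions [14]. For a bounded interval $I$ and $\xi_0>0$, there exist integrable functions $\varphi_-\le1_I\le\varphi_+$, with spectrum in $[-\xi_0,\xi_0]$ and $\int\varphi_\pm=|I|\pm2\pi/\xi_0$.

Take $\xi_0<\frac12$. By (11), the pairing of $M$ with $\varphi_\pm(\ell x)e^{-\ell x^2}$ is $O(e^{-\gamma\ell})$. This remains true after a smooth truncation between $|x|=1$ and $|x|=2$. Since $M=c_*-\lambda$ and $c_*=c(s)+o(1)$, letting $\xi_0\to\frac12$ gives
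$$\limsup_{s\to\infty}\Big|\frac{\ell^2}{c(s)}\,\lambda(s+\ell^{-2}I)-|I|\Big|\le4\pi.\tag{31}$$
So the intervals without contact near $s$ have length at most $(4\pi+o(1))\ell^{-2}$. The atoms have mass at most $(4\pi+o(1))c(s)\ell^{-2}$. In particular, $F$ has at least $(1-o(1))\ell/4\pi$ zeros in $[-\frac12,\frac12]$.

*Step 2. Upper bound on the number of zeros.* Choose distinct zeros $x_j$ of $F$ in $[-\frac12,\frac12]$, at most $\ell$ in number. Each is at least double. Along a subsequence, $\ell^{-1}\sum\delta_{x_j}$ converges to a measure $\mu$. We prove that the mass of $\mu$ is at most $1/4\pi$.

Since $F$ need not be analytic, we use an almost analytic extension, as in [6]. Let $\chi_1$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Fix $0<\delta<1/30$. For $z=x+iy$ with $|y|\le\delta$, set
$$F^\sharp(z)=\int\hat F(\xi)\chi_1(4y^2\xi)e^{i\ell\xi z}d\xi,\qquad\mathcal B(z)=\prod_j\tanh^2\frac{\pi(z-x_j)}{4\delta}.$$
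On the support of the cutoff, $|\xi y|\le\frac12\sqrt{2|\xi|}$. Hence (11) gives
$$|F^\sharp|\le e^{-\ell+\ell\delta/2+o(\ell)},\qquad|\bar\partial F^\sharp|\le e^{-\ell/(4|y|)}.$$
Moreover $|\mathcal B|=1$ for $|y|=\delta$, and $|\mathcal B|\ge(|y|/2\delta)^{2\ell}$ in the strip. So $F^\sharp/\mathcal B$ is bounded near the $x_j$, and $|\bar\partial(F^\sharp/\mathcal B)|\le e^{-2\ell}$. The Cauchy–Pompeiu formula, applied to $(z+2i)^{-2}F^\sharp/\mathcal B$, yields
$$F(x)\le\mathcal B(x)\,e^{-\ell+\ell\delta/2+o(\ell)}\qquad(|x|\le1).$$

By (30), every $x\in]-1,1[$ is a limit of points at which $F\ge e^{-\ell-o(\ell)}$. The function $k_\delta(x)=-\log|\tanh(\pi x/4\delta)|$ is nonnegative and lower semicontinuous, with integral $\pi\delta$. Passing to the limit, we obtain
$$2\,k_\delta*\mu\le\delta/2\quad\text{on }]-1,1[.$$
Integrate over $|x|\le\frac12+\sqrt\delta$, divide by $\delta$, and let $\delta\to0$. This gives $\mu(\mathbb R)\le1/4\pi$.

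*Step 3. Conclusion.* By Steps 1 and 2, the interval of length $1/\ell(s)$ centered at $s$ contains $(1+o(1))\ell(s)/4\pi$ zeros of $f$. Beyond some time $\bar t$, these zeros therefore form a sequence $t_n\to\infty$, and
$$n\sim\int_{\bar t}^{t_n}\frac{\ell(s)^2}{4\pi}\,ds\sim\frac{\ell(t_n)^2}{16\pi^2m}.$$
Thus $\ell(t_n)=Le^{2\pi mt_n}\sim4\pi\sqrt{mn}$. Together with (29) and (30), this proves (5).

Since $4\pi/\ell(t_n)^2\sim1/(4\pi mn)$, (31) shows that the two upper limits in (6) are at most $1/(4\pi m)$. By (5),
$$\sum_{j=n}^{2n-1}(t_{j+1}-t_j)\longrightarrow\frac{\log2}{4\pi m}.$$
By (31) with $|I|$ arbitrarily large, $\sum_{j=n}^{2n-1}\lambda(\{t_j\})/c(t_j)$ has the same limit. This is also the limit of $\sum_{j=n}^{2n-1}1/(4\pi mj)$. So, for every $\eta>0$, the proportion of indices $j\in[n,2n[$ at which either sequence in (6) is below $1/(4\pi m)-\eta$ tends to zero. This proves (6) and the convergence along a set of density one. □

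## References

[1] J. T. Betts, S. L. Campbell, A. Engelsone, *Direct Transcription Solution of Optimal Control Problems with Higher Order State Constraints: Theory vs Practice*, Optim. Eng., Vol. 8 (2007), 1–19.

[2] N. H. Bingham, C. M. Goldie, J. L. Teugels, Regular Variation, Cambridge University Press, 1987.

[3] C. Christof, *A Bang-Bang Solution with Infinitely Many Switching Points for a Parabolic Boundary Control Problem with Terminal Observation*, arXiv:2506.12768.

[4] L. Davron, P. Lissy, *Exact Output Tracking for the One-Dimensional Heat Equation and Applications to the Interpolation Problem in Gevrey Classes of Order 2*, arXiv:2511.07326.

[5] V. V. Dikusar, A. A. Milyutin, Qualitative and Numerical Methods in the Maximum Principle, Nauka, Moscow, 1989.

[6] E. M. Dyn'kin, *The Pseudoanalytic Extension*, J. Anal. Math., Vol. 60 (1993), 45–70.

[7] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer-Verlag, Berlin, 1983.

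[8] M. Ikehata, M. Kawashita, *An Inverse Problem for a Three-Dimensional Heat Equation in Thermal Imaging and the Enclosure Method*, Inverse Probl. Imaging, Vol. 8 (2014), 1073–1116.

[9] D. Karamzin, A. Zhukova, R. Chertovskih, A. P. Aguiar, *Time-Optimal Elevator Control with Higher-Order State Constraints: Analysis and Computation of Boundary Contacts*, arXiv:2609.11348.

[10] P. Martin, L. Rosier, P. Rouchon, *Null Controllability of the Heat Equation Using Flatness*, Automatica, Vol. 50 (2014), 3067–3076.

[11] A. Porretta, E. Zuazua, *Long Time versus Steady State Optimal Control*, SIAM J. Control Optim., Vol. 51 (2013), 4242–4273.

[12] J. P. Raymond, H. Zidani, *Time Optimal Problems with Boundary Controls*, Differential Integral Equations, Vol. 13 (2000), 1039–1072.

[13] H. Robbins, *Junction Phenomena for Optimal Control with State-Variable Inequality Constraints of Third Order*, J. Optim. Theory Appl., Vol. 31 (1980), 85–99.

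[14] J. D. Vaaler, *Some Extremal Functions in Fourier Analysis*, Bull. Amer. Math. Soc., Vol. 12 (1985), 183–216.

[15] D. V. Widder, The Laplace Transform, Princeton University Press, 1941.

[16] M. I. Zelikin, V. F. Borisov, Theory of Chattering Control, Birkhäuser, Boston, 1994.
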